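# Correlated Bayesians Agree after Polylogarithmically Many Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Bayesians with a common prior can bring their estimates of a $[0,1]$-valued target within $\epsilon$ of each other, with probability $1-\delta$, by exchanging $O(1/(\delta\epsilon^2))$ bits. Aaronson, who proved this, asked whether any scenario forces communication polynomial in $1/\epsilon$. We show that no scenario with i.i.d., noisily correlated features does. For every such prior, every number of features and every target, $\tilde O(\delta^{-10}\log^5(1/\epsilon))$ bits suffice. The bound holds whenever polylogarithmically many feature pairs are of this kind and independent of the rest, however the rest are distributed. It also holds for **every** prior if the agents have access to a noisy channel. For fixed $\delta$, this is an exponential improvement on the best previous bound for these priors, and it is optimal up to the power of the logarithm.

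The proof shows that a small chance of being overheard lets one agent's posterior be moved to a prescribed value without moving the other's. A concave martingale potential shows that a short conversation reaches a state where such a move closes the remaining gap. The question stays open for arbitrary priors over a purely noiseless channel.

## 1 Introduction

Predictions are often made jointly by parties who see different features. A physician and a diagnostic model are one example, and two models trained on different modalities are another. The simplest guarantee one can ask of their interaction is that it ends in agreement. Aumann (1976) showed that Bayesians with a common prior must hold equal estimates once those estimates are common knowledge. Aaronson (2005) made this quantitative: $O(1/(\delta\epsilon^2))$ bits bring the estimates within $\epsilon$ with probability $1-\delta$, however large the private signals are. This rate is the benchmark for recent work on collaborative prediction (Collina et al., 2025).

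The rate comes from a descent argument. While the agents disagree, announcing an estimate lowers the squared error by about $\delta\epsilon^2$. Aaronson showed that the protocol of repeatedly announcing estimates can need almost $1/\epsilon^2$ messages. For unrestricted protocols his lower bound is only $\Omega(\log(1/\epsilon))$, and he left open whether some scenario requires polynomially many bits (Aaronson, 2005, Section 3.2, question 3).

A natural place to look for such a scenario is a prior with many correlated features and a target that depends on all of them. **Can high-dimensional correlated signals force Bayesians to exchange $\mathrm{poly}(1/\epsilon)$ bits before they agree?**

We prove that i.i.d., noisily correlated signals cannot. Our protocol works in Aaronson's model, with private coins and exact posteriors, and uses $\mathrm{polylog}(1/\epsilon)$ bits for fixed $\delta$. It has two stages.

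- **Conversation (Algorithm 1).** Alice and Bob exchange estimates, and Bob queries Alice from a precomputed menu. They stop when their disagreement is much smaller than the amount by which Bob's estimate would still change if they went on.
- **Steering (Algorithm 2).** Bob goes on talking, but Alice hears him only with a small probability, and he does not know whether she does. His resulting posterior is a mixture whose mean can be set equal to her estimate. Her own estimate typically stays fixed, since she has heard nothing.

Noisy correlation supplies the means to speak without knowing whether one is heard.

Our result answers Aaronson's question for the priors just described, and for all priors when a noisy channel is available. It does not cover every prior in the noiseless model. In particular, the method does not apply there to exactly independent signals.

### 1.1 Related Work

Table 1 lists the bounds for constant $\delta$. The upper bounds allow an arbitrary target and signals of any size.

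| Result | Prior | Channel | Bits |
|---|---|---|---|
| Lower bound (Aaronson, 2005) | Worst case | Noiseless | $\Omega(\log(1/\epsilon))$ |
| Aaronson (2005) | Any | Noiseless | $O(1/\epsilon^2)$ |
| **Corollary 3** | i.i.d. noisy pairs | Noiseless | $\tilde O(\log^5(1/\epsilon))$ |
| **Corollary 4** | Any | Noiseless and noisy | $\tilde O(\log^5(1/\epsilon))$ |
| **Theorem 1** | Any | Bob may go unheard | $\tilde O(\log^2(1/\epsilon))$ |

*Table 1: Communication needed for agreement within $\epsilon$.*

**Speed of agreement:** Geanakoplos and Polemarchakis (1982) proved that exchanging estimates terminates on a finite state space. Aaronson (2005) gave the first bound independent of the size of that space. He also found a faster "attenuated" protocol for his own hard example. Collina et al. (2025) recover the $1/(\delta\epsilon^2)$ rate under calibration conditions weaker than Bayesian rationality. Bedaywi et al. (2026) study agreement on actions in communication games.

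**Agreement and accuracy:** Agents who agree may both be far from the estimate that their pooled information would give. Frongillo et al. (2023) give conditions on the signals that exclude this. Like Aaronson's communication bound, our results concern agreement only and place no limit on local computation.

**Oblivious transfer:** A message that arrives without the sender knowing whether it did is Rabin's (1981) oblivious transfer. Crépeau and Kilian (1988) showed how to obtain it from noise, and Kilian (2000) proved general completeness theorems. Ishai et al. (2009) extract clean transfers from correlations that have partly leaked. Our Lemmas 8 and 9 are simple instances of these ideas, with proofs included.

### 1.2 Main Techniques

The protocol combines three ideas.

**Steering with an unlikely listener:** The obstacle to fast agreement is that a message which corrects one agent's estimate can create a new discrepancy. Suppose Alice is listening with probability $\theta$, and otherwise replies with random symbols. Bob's estimate then mixes his current estimate with the one he would hold after a longer conversation. We design the code for Alice's replies so that random symbols decode to conversations that move him toward her. He can then correct any discrepancy up to about $\theta$ times his *spread*, the expected total change in his estimate over the longer conversation.

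**Charging disagreement to one agent:** Steering moves only Bob, so we must bound the disagreement by how much *Bob* would learn next. The bound must hold for most of his signals individually. We obtain it by building a menu of queries through boosting, in the manner of multicalibration (Hébert-Johnson et al., 2018). The boosting is done offline, so its $\mathrm{poly}(1/\epsilon)$ iterations cost only logarithmically many bits.

**A concave potential for the spread:** A round in which Bob's estimate moves by a fixed fraction of his spread lowers a square-root potential by a fixed factor in expectation. Only logarithmically many rounds can do this. In the other rounds the spread is much larger than the disagreement, and steering applies.

## 2 Preliminaries

### 2.1 Notation

All signal spaces are finite. We write $a_+=\max\{a,0\}$, and $\lfloor a\rfloor_\kappa$ for $a$ rounded down to a multiple of $\kappa$. Total variation distance is $d_{\mathrm{TV}}$. Throughout, $\epsilon,\delta\in(0,1/2]$ and $L=\ln(1/(\epsilon\delta))$. The notation $\tilde O(\cdot)$ hides powers of $\log(L/\delta)$.

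### 2.2 The Standard Model

Alice sees $X$ and Bob sees $Y$. The prior $\mu$ of $(X,Y)$ and the target $f(X,Y)\in[0,1]$ are known to both. They exchange public bits, each determined by the speaker's signal, the speaker's private coins and the earlier bits. After the transcript $\Pi$, their estimates are
$$\alpha=\mathbb E[f\mid X,\Pi],\qquad \beta=\mathbb E[f\mid Y,\Pi].$$
The *state* is the conditional law of $(X,Y)$ given $\Pi$.

**Definition 1** (Aaronson, 2005). A protocol reaches **$(\epsilon,\delta)$-agreement** if $\Pr[|\alpha-\beta|>\epsilon]\le\delta$ at its end.

Given the signals and coins, the probability of a transcript is a product of one factor for each agent. Hence an agent's coins are conditionally independent of the other agent's signal and coins, given the agent's own signal and the transcript. We call this the *rectangle property*. It implies that conditioning on one's own coins does not change one's estimate.

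**Definition 2.** A law $\rho$ of a pair $(U,V)$ is **noisy** if there are two values of $V$ whose conditional laws of $U$ are distinct and have intersecting supports.

A law fails to be noisy only if $U$ and $V$ are independent on each connected component of its support graph. For example, two uniform bits with any correlation other than $0$ or $\pm1$ form a noisy pair.

### 2.3 The Whisper Model

We use an intermediate model with a parameter $\theta$. Alice is *attentive* with probability $\theta$, independently of $(X,Y)$, and only she knows whether she is. Some of Bob's messages are *whispers*, which she receives only if she is attentive. Each agent's estimate is the conditional expectation of $f$ given everything that agent has observed. Whispered bits count toward the communication.

## 3 Main Result

The conversation repeats the following round. The menu $\Phi$ is a set of $\pm1$-valued functions of Alice's signal. It is determined by the current state and is constructed in Lemma 5.

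> **Algorithm 1: One round of conversation**
>
> In the current state, let $\beta(y)=\mathbb E[f\mid Y=y]$ and
> $$s(y)=\max_{\phi\in\Phi}\ \mathbb E\big[(f-\beta(y))\,\phi(X)\mid Y=y\big].$$
> 1. Bob sends $C=(\lfloor\beta(Y)\rfloor_\kappa,\lfloor s(Y)\rfloor_\kappa)$.
> 2. Alice sends $v=\lfloor\mathbb E[f\mid X,C]\rfloor_\kappa$.
> 3. Bob sends the index of a function $\phi\in\Phi$ attaining $s(Y)$.
> 4. Alice sends $\phi(X)$.

**Choice of parameters:** Set
$$\theta=\frac{\delta}{12},\qquad \kappa=\Big\lceil\frac{32}{\epsilon\theta^2}\Big\rceil^{-1},\qquad \eta=\frac{\theta^2}{1024},\qquad T=\Big\lceil\frac{\ln(1/\kappa)}{\theta\eta^2}\Big\rceil. \tag{1}$$

The *full conversation* consists of rounds $0,\dots,T-1$. It is deterministic, and we pad each message to a fixed length $O(L)$. Its total length is $J=O(TL)$ bits. Put $N=\lceil J/\theta\rceil$. Let $Z$ be Bob's estimate at the end of the full conversation.

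The agents interrupt the conversation after step 2 of a round $t$, fixed in advance by Lemma 6. They then run Algorithm 2.

To describe it, condition on Bob's signal and the transcript so far. His estimate is $\beta=\mathbb E Z$, and his spread is $\Gamma=\mathbb E|Z-\beta|$. The rest of the full conversation is determined by the string $z$ of Alice's remaining bits. Let $P(z)$ be its probability and $Z(z)$ the resulting estimate.

Call Bob *active* if $\epsilon/2<|v-\beta|\le\theta\Gamma/8$. In that case define
$$g(z)=\big(\operatorname{sign}(v-\beta)\,(Z(z)-v)\big)_+,\qquad M=\sum_zP(z)g(z),\qquad Q^*(z)=\frac{P(z)g(z)}{M}. \tag{2}$$
We show in Appendix A that $M>0$. Define a law $Q$ by rounding every probability $Q^*(z_j=1\mid z_{<j})$ down to a multiple of $1/N$. Use $0$ after prefixes of $Q^*$-probability zero. If Bob is not active, let $Q$ be concentrated on the all-zero string.

> **Algorithm 2: Steering**
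>
> 1. Go through the remaining bits of the full conversation in order.
>    - Bob whispers each of his own bits, computed from the bits he has decoded so far. After an impossible history he whispers $0$.
>    - For Alice's $j$-th bit, Bob whispers $h_j=N\,Q(z_j=1\mid z_{<j})$. Alice sends $u_j\in\{1,\dots,N\}$, and Bob decodes $z_j=\mathbf 1\{u_j\le h_j\}$.
>    - An attentive Alice draws $u_j$ uniformly from the symbols that decode to her true bit. If there are none, she is *stuck* from then on. An inattentive or stuck Alice draws $u_j$ uniformly from $\{1,\dots,N\}$.
> 2. Bob whispers a number $p$. If he is active and $r:=Q^*(z)/Q(z)\in[1/2,1/\theta]$, then
> $$p=\Big\lfloor\frac{(1-\theta)|v-\beta|}{\theta Mr}\Big\rfloor_\kappa.$$
> Otherwise $p=0$.
> 3. An inattentive Alice says "stay". A stuck Alice says "leave". Any other Alice says "stay" with probability $p$ and "leave" otherwise.

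**Theorem 1.** *For every prior and target, this protocol reaches $(3\epsilon/4,\,8\theta)$-agreement in the whisper model. It uses at most $\ell=O(\delta^{-5}L^2\log(L/\delta))$ bits.*

Our main theorem removes the whispers.

**Theorem 2.** *For every noisy law $\rho$ there is a constant $C_\rho$ with the following property. Let*
$$S=C_\rho\,\delta^{-10}L^5\log^2(L/\delta).$$
*Suppose that $X=(X_0,U_1,\dots,U_n)$ and $Y=(Y_0,V_1,\dots,V_n)$ with $n\ge S$. Suppose the pairs $(U_i,V_i)$ are i.i.d. from $\rho$ and independent of $(X_0,Y_0)$, whose law is arbitrary. Then for every target $f(X,Y)\in[0,1]$, some protocol in the standard model reaches $(\epsilon,\delta)$-agreement with at most $S$ bits.*

The target may depend on all coordinates, including those used to implement the whispers.

**Corollary 3.** *Let $(X,Y)\sim\rho^{\otimes n}$ with $\rho$ noisy. For every $n$ and every target, $O_\rho(S)$ bits suffice for $(\epsilon,\delta)$-agreement.*

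Indeed, if $n<S$ the agents can exchange their signals outright.

**Corollary 4.** *Suppose Bob can also send bits through a binary symmetric channel with a fixed crossover probability in $(0,1/2)$. Then for every prior and target, $\tilde O(\delta^{-10}L^5)$ bits suffice for $(\epsilon,\delta)$-agreement.*

Here Bob creates the pairs $(U_i,V_i)$ by sending uniform random bits through the channel.

**Optimality:** Aaronson's logarithmic lower bound persists for the priors of Theorem 2. Take $X_0,Y_0$ independent and uniform on $\{1,\dots,K\}$ with $K\ge1/\epsilon$, and let $f=(X_0+Y_0)/(2K)$. Once all pairs $(U_i,V_i)$ and the transcript are fixed, $\alpha-\beta$ equals $(X_0-Y_0)/(2K)$ plus a constant. A $k$-bit protocol has at most $2^k$ transcripts, so it reaches agreement with probability $O(2^k\epsilon)$.

## 4 Overview of Analysis

We state the lemmas here and prove them in the appendices.

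### 4.1 Disagreement Is Bounded by What Bob Can Learn

The quantity $s(y)$ measures how much one query from the menu can teach Bob. If he reports that no query teaches him much, then Alice's estimate must be close to his.

**Lemma 5 (Menu).** *Every state has a menu $\Phi$ of size $O(\kappa^{-3})$ for which Algorithm 1 satisfies*
$$\Pr\big[\,|v-\beta(Y)|>s(Y)/\theta+\epsilon/8\,\big]\le2\theta.$$

### 4.2 The Spread Dominates the Disagreement

Let $\mathcal B_t$ be Bob's information before round $t$, and $\mathcal B_{t+1/2}$ his information after step 2 of that round. For integer and half-integer $\tau$, put
$$\beta_\tau=\mathbb E[Z\mid\mathcal B_\tau],\qquad \Gamma_\tau=\mathbb E\big[|Z-\beta_\tau|\,\big|\,\mathcal B_\tau\big].$$
By the tower property, $\beta_\tau$ is Bob's estimate at time $\tau$. Our potential is
$$\psi_\tau=\min_{c\in[0,1]}\left\{\sqrt{\kappa+\mathbb E[(Z-c)_+\mid\mathcal B_\tau]}+\sqrt{\kappa+\mathbb E[(c-Z)_+\mid\mathcal B_\tau]}\right\}. \tag{3}$$
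Its logarithm is a supermartingale with range $O(L)$. Some round therefore has very small drift, and this gives the next lemma.

**Lemma 6 (A good round).** *There is a round $t<T$, depending only on the instance and the parameters, whose announcement $v$ satisfies*
$$|v-\beta_{t+1/2}|\le\max\{\epsilon/2,\ \theta\,\Gamma_{t+1/2}/8\} \tag{4}$$
*with probability at least $1-4\theta$.*

### 4.3 Closing the Gap

The tilt in (2) weights each continuation by how far it carries Bob past $v$. An unlikely continuation with a large effect then pulls on his posterior as hard as a likely one with a small effect. This is why a bound on the first absolute moment $\Gamma$ is enough.

**Lemma 7 (Steering).** *Condition on Bob's information at the start of Algorithm 2, assume (4), and condition on Alice being inattentive. With probability at least $1-3\theta$, Bob's final estimate is within $\epsilon/2$ of $v$.*

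### 4.4 Removing the Whispers

Bob encrypts his whispers with a one-time pad that Alice knows with probability $\theta$. The pad is built from oblivious transfers.

**Lemma 8 (Oblivious transfer).** *Let $\rho$ be noisy and $q\ge1$ an integer. Suppose Bob holds bits $m_0,m_1$ and Alice holds a bit $c$. There is a protocol using $O_\rho(q)$ samples of $\rho$ and $O_\rho(q)$ bits such that:*

1. *the joint law of Bob's samples and the transcript does not depend on $c$;*
2. *the joint law of Alice's samples and the transcript does not depend on $m_{1-c}$;*
3. *Alice recovers $m_c$ with probability at least $1-2^{-q}$.*

Since $f$ may depend on the samples, these transfers can change both estimates. We therefore perform them first and design the conversation for the resulting state. The pad is derived by fresh random hashing, which the conversation ignores.

**Lemma 9 (Simulation).** *Under the hypotheses of Theorem 2, some protocol in the standard model reaches $(\epsilon,11\theta)$-agreement using $O_\rho(\ell^2L)$ samples and bits.*

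## 5 Conclusions

For fixed $\delta$, polylogarithmic communication suffices for agreement whenever the signals contain a small independent supply of noisy correlation, or a noisy channel is available. Any instance that requires polynomially many bits must therefore be fragile. It becomes easy once the agents also observe polylogarithmically many correlated bits that are irrelevant to the target.

Three questions remain. The first is whether such an instance exists in the noiseless model. The second is whether the bound can be lowered to $O(\log(1/\epsilon))$, and how much its dependence on $\delta$ can be improved. The third is whether the speedup survives when exact posteriors are replaced by the calibration conditions of Collina et al. (2025).

## References

- S. Aaronson. The complexity of agreement. *STOC*, 2005. arXiv:cs/0406061.
- R. Aumann. Agreeing to disagree. *Annals of Statistics*, 1976.
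- M. Bedaywi, S. Emmons, N. Haghtalab and S. Russell. Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327, 2026.
- N. Collina, S. Goel, V. Gupta and A. Roth. Tractable agreement protocols. *STOC*, 2025. arXiv:2411.19791.
- C. Crépeau and J. Kilian. Achieving oblivious transfer using weakened security assumptions. *FOCS*, 1988.
- Y. Dodis, R. Ostrovsky, L. Reyzin and A. Smith. Fuzzy extractors: How to generate strong keys from biometrics and other noisy data. *SIAM Journal on Computing*, 2008.
- R. Frongillo, E. Neyman and B. Waggoner. Agreement implies accuracy for substitutable signals. *EC*, 2023.
- J. Geanakoplos and H. Polemarchakis. We can't disagree forever. *Journal of Economic Theory*, 1982.
- Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
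- Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai. Extracting correlations. *FOCS*, 2009.
- J. Kilian. More general completeness theorems for secure two-party computation. *STOC*, 2000.
- M. Rabin. How to exchange secrets with oblivious transfer. Technical Report TR-81, Harvard University, 1981.

## Appendix A: Proofs for the Whisper Model

### A.1 Proof of Lemma 5

Start with the menu containing only the constant function $1$, for which $s\equiv0$. Any larger menu has $0\le s\le1$.

The current menu determines $s$ and the message $C$. For each value $c$ of $C$, define
$$D_c(x)=\mathbb E[f-\beta(Y)\mid X=x,C=c],$$
$$G_c=\mathbb E\big[|D_c(X)|\,\big|\,C=c\big],\qquad \bar s_c=\mathbb E[s(Y)\mid C=c].$$
Let $\phi_c$ be the sign of $D_c$, taken to be $1$ where $D_c$ is zero or undefined. Then
$$G_c=\mathbb E\big[(f-\beta(Y))\phi_c(X)\mid C=c\big].$$

Suppose $\mathbb E(G_C-\bar s_C)_+>\kappa$. Add all the functions $\phi_c$ to the menu, and let $s'$ be the new value of $s$. For each of the old classes,
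$$\mathbb E[s'(Y)\mid C=c]\ge\max\{\bar s_c,G_c\}.$$
Thus $\mathbb E s$ increases by more than $\kappa$. Recompute $C$ and repeat.

There are at most $1/\kappa$ iterations, and each adds at most $(1+1/\kappa)^2$ functions. The final menu has size $O(\kappa^{-3})$ and satisfies $\mathbb E(G_C-\bar s_C)_+\le\kappa$.

By Markov's inequality, each of the following fails with probability at most $\theta$:
$$G_C\le\bar s_C+\kappa/\theta,\qquad |D_C(X)|\le G_C/\theta.$$
Within a class, both $s$ and $\beta$ vary by at most $\kappa$. When the two inequalities hold,
$$|v-\beta(Y)|\le2\kappa+|D_C(X)|\le2\kappa+\frac{s(Y)+\kappa+\kappa/\theta}{\theta}\le\frac{s(Y)}{\theta}+\frac{4\kappa}{\theta^2}.$$
By (1), the last term is at most $\epsilon/8$. ∎

### A.2 Proof of Lemma 6

**The potential.** For fixed $c$, the expression in (3) is a sum of concave functions of martingales. Hence its minimum $\psi_\tau$ is a supermartingale, and so is $\ln\psi_\tau$. Taking $c=\beta_\tau$ for the upper bound gives
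$$4\kappa\le\psi_\tau^2\le2\Gamma_\tau+4\kappa\le4. \tag{5}$$
Define
$$d_t=\mathbb E\big[\ln(\psi_t/\psi_{t+1})\,\big|\,\mathcal B_t\big]\ge0,\qquad \sigma_t=\mathbb E\big[|\beta_{t+1}-\beta_t|\,\big|\,\mathcal B_t\big].$$
By (5), $\sum_{t<T}\mathbb E d_t\le\frac12\ln(1/\kappa)$. By the choice of $T$, we can fix a round $t$ with
$$\mathbb E d_t\le\theta\eta^2/2. \tag{6}$$

**Small drift implies small movement.** Condition on $\mathcal B_t$, and let $c$ attain the minimum defining $\psi_t$. Let $A,B$ be the two quantities under the square roots at time $t$. Let $A',B'$ be their values at time $t+1$, with the same $c$. Since $A-B=\beta_t-c$ and $A'-B'=\beta_{t+1}-c$,
$$\sigma_t\le\mathbb E|A'-A|+\mathbb E|B'-B|.$$
We have $\sqrt A,\sqrt B\le\psi_t$ and $\psi_{t+1}\le\sqrt{A'}+\sqrt{B'}$. Lemma 10 therefore gives
$$\sigma_t^2\le16\psi_t^3\big(\psi_t-\mathbb E\sqrt{A'}-\mathbb E\sqrt{B'}\big)\le16\psi_t^4\,\mathbb E\Big[1-\frac{\psi_{t+1}}{\psi_t}\Big]\le16\psi_t^4d_t. \tag{7}$$

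**Small drift implies that the potential persists.** Let $\xi=\psi_{t+1/2}/\psi_t$. Given $\mathcal B_t$, the supermartingale properties give $\mathbb E\xi\le1$ and $\mathbb E[-\ln\xi]\le d_t$. The function $\xi-1-\ln\xi$ is nonnegative, and exceeds $1/6$ on $(0,1/2]$. Hence
$$\Pr[\xi\le1/2\mid\mathcal B_t]\le6d_t.$$

By (6), both $d_t\le\eta^2$ and $\xi>1/2$ hold except with probability $\theta/2+3\theta\eta^2\le\theta$. On that event, (7) and (5) give
$$\sigma_t\le4\eta\psi_t^2\le16\eta\psi_{t+1/2}^2\le32\eta\,\Gamma_{t+1/2}+64\eta\kappa. \tag{8}$$

**From movement to disagreement.** Let $\phi$ be Bob's query in round $t$. It is determined by $\mathcal B_t$, and its answer $\phi(X)$ is determined by $\mathcal B_{t+1}$. Therefore
$$s(Y)=\mathbb E\big[(\beta_{t+1}-\beta_t)\phi(X)\mid\mathcal B_t\big]\le\sigma_t.$$
By Lemma 5, $|v-\beta_t|\le\sigma_t/\theta+\epsilon/8$ except with probability $2\theta$. By Jensen's and Markov's inequalities, $|\beta_{t+1/2}-\beta_t|\le\sigma_t/\theta$ except with probability $\theta$.

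Combining these bounds with (8) and (1), with probability at least $1-4\theta$,
$$|v-\beta_{t+1/2}|\le\frac{2\sigma_t}{\theta}+\frac\epsilon8\le\frac{\theta\,\Gamma_{t+1/2}}{16}+\frac\epsilon4.$$
This implies (4). ∎

### A.3 Proof of Lemma 7

All probabilities are conditional on Bob's information at the start of Algorithm 2. Let $j_*\le J$ be the number of Alice's remaining bits. Suppose Bob sees symbols $u$, decodes them to $z$, and hears "stay". Then $Q(z)>0$, and there are two explanations.

- **Alice is inattentive.** This has joint probability $(1-\theta)N^{-j_*}$. The conditional mean of $f$ is $\beta$.
- **Alice is attentive and her true bits are $z$.** The $j$-th bit has $NQ(z_j\mid z_{<j})$ encodings. So this has joint probability $\theta pN^{-j_*}P(z)/Q(z)$. The conditional mean of $f$ is $Z(z)$.

His final estimate $\beta_{\rm fin}$ therefore satisfies
$$\beta_{\rm fin}-v=\frac{(1-\theta)(\beta-v)+\theta p\,\frac{P(z)}{Q(z)}\,(Z(z)-v)}{1-\theta+\theta p\,\frac{P(z)}{Q(z)}}. \tag{9}$$

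If Bob is not active, then (4) gives $|v-\beta|\le\epsilon/2$. Since $p=0$, we have $\beta_{\rm fin}=\beta$ and the claim follows.

Suppose he is active. The positive and negative parts of $Z-\beta$ both have mean $\Gamma/2$. Hence
$$1\ge M\ge\Gamma/2-|v-\beta|\ge\Gamma/4\ge2|v-\beta|/\theta>0. \tag{10}$$

When Alice is inattentive, $z$ has law $Q$. Coupling $Q$ and $Q^*$ one bit at a time gives $d_{\rm TV}(Q,Q^*)\le J/N\le\theta$. On the event $r<1/2$ we have $Q-Q^*>Q/2$, so $Q(r<1/2)\le2\theta$. Also $\mathbb E_Q r\le1$, so $Q(r>1/\theta)\le\theta$. Thus $r\in[1/2,1/\theta]$ with probability at least $1-3\theta$.

On that event, (10) shows that $p\le1$, so $p$ is a valid probability. Since $r>0$, we have $g(z)>0$, and (2) gives
$$\frac{P(z)}{Q(z)}\,(Z(z)-v)=\operatorname{sign}(v-\beta)\,Mr.$$
The numerator of (9) would vanish if $p$ were not rounded. Rounding changes it by at most $\theta\kappa Mr\le\kappa$. The denominator is at least $1/2$, so $|\beta_{\rm fin}-v|\le2\kappa\le\epsilon/2$. ∎

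### A.4 Proof of Theorem 1

An inattentive Alice observes only her own coins after announcing $v$. Her final estimate is therefore within $\kappa$ of $v$.

She is attentive with probability $\theta$, and Lemmas 6 and 7 fail with total probability at most $7\theta$. Outside these events, the estimates differ by at most $\kappa+\epsilon/2\le3\epsilon/4$.

The protocol sends $O(J\log N+\log(1/\kappa))$ bits. By (1), $J=O(\delta^{-5}L^2)$ and $\log N=O(\log(L/\delta))$. ∎

## Appendix B: Proof of the Main Result

### B.1 Proof of Lemma 8

Let $\mathsf v_0,\mathsf v_1$ be the two values in Definition 2. Group the samples into couples $((U,V),(U',V'))$.

Call a couple *usable* if $\{V,V'\}=\{\mathsf v_0,\mathsf v_1\}$. Its *secret* is the bit $w$ with $V=\mathsf v_w$, which is uniform given usability. Call a usable couple *blank* if $U=U'$.

For every symbol $u$, the probability that $U=U'=u$ is $\rho(u\mid\mathsf v_0)\rho(u\mid\mathsf v_1)$ under either value of $w$. This has three consequences.

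- A usable couple is blank with a probability in $(0,1)$ that does not depend on $w$.
- In a blank couple, $w$ is uniform given $(U,U')$.
- In a non-blank couple, the law of $(U,U')$ depends on $w$. Otherwise the law of $U$ would be the same given $\mathsf v_0$ and given $\mathsf v_1$.

Take $q'=O_\rho(q)$ sufficiently large, and use a sufficiently large multiple of $q'$ couples. The protocol is as follows.

1. Bob announces which couples are usable.
2. If fewer than $q'$ of them are blank, or fewer than $q'$ are non-blank, Alice announces failure and the protocol ends.
3. Otherwise she draws a uniform $q'$-set $I_c$ of usable non-blank couples and a uniform $q'$-set $I_{1-c}$ of blank couples. She sends the indicator vectors of $I_0$ and $I_1$.
4. Bob sends $m_j\oplus w_i$ for each $j\in\{0,1\}$ and $i\in I_j$.

Given Bob's samples, the blank indicators of the usable couples are i.i.d. The failure event does not depend on $c$. Given no failure, $(I_0,I_1)$ is by symmetry a uniform ordered pair of disjoint $q'$-sets of usable couples. This proves property 1.

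The secrets in $I_{1-c}$ are independent uniform bits, given Alice's samples and all other messages. This proves property 2.

By a Chernoff bound, failure has probability $e^{-\Omega_\rho(q')}$. Otherwise, the triples $(m_c\oplus w_i,U_i,U_i')$ for $i\in I_c$ are i.i.d. from one of two distinct fixed laws, according to the value of $m_c$. A likelihood ratio test errs with probability $e^{-\Omega_\rho(q')}$. This proves property 3. ∎

### B.2 Proof of Lemma 9

Let $m=2\ell+2+2\lceil\log_2(1/\kappa)\rceil$. All vectors and matrices below are over $\mathbb F_2$.

**Setup.** Alice draws a uniform $\mathbf a\in\mathbb F_2^m$. Bob draws independent uniform $\mathbf b,\mathbf k_1,\dots,\mathbf k_m\in\mathbb F_2^m$. They run Lemma 8 on $m^2$ disjoint blocks of samples, to deliver to Alice the vectors
$$\mathbf k_i'=\mathbf k_i+a_i\mathbf b,\qquad i=1,\dots,m.$$
With $q=\lceil\log_2(m^2/\kappa)\rceil=O(L)$, she recovers all of them except with probability $\kappa$.

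Let $\Pi_0$ be the transcript of the setup. It has two properties.

- **(P1)** $\mathbf a$ is uniform and independent of $(Y,\Pi_0,\mathbf b,\mathbf k)$.
- **(P2)** $\mathbf b$ is uniform and independent of $(X,\Pi_0,\mathbf a,\mathbf k')$.

The first follows from property 1 of Lemma 8. For the second, $\mathbf k'$ is uniform given $(\mathbf a,\mathbf b)$. By property 2, the law of $(X,\Pi_0)$ given $(\mathbf a,\mathbf b,\mathbf k)$ depends only on $(\mathbf a,\mathbf k')$. Both arguments use that the blocks are independent of each other and of the remaining coordinates.

**The pad.** Alice draws a private bit $R$ with $\Pr[R=0]=\theta$. She sends a uniform $\boldsymbol\lambda\in\mathbb F_2^m$ and the bit $e=\langle\boldsymbol\lambda,\mathbf a\rangle+R$. Bob sends a uniform matrix $\mathbf H\in\mathbb F_2^{\ell\times m}$. His pad is
$$\mathbf H\Big(\sum_i\lambda_i\mathbf k_i+e\,\mathbf b\Big)=\mathbf H\sum_i\lambda_i\mathbf k_i'+R\,\mathbf H\mathbf b. \tag{11}$$

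The agents now run the protocol of Theorem 1 for the prior $\mu(\cdot\mid\Pi_0)$. Bob sends each whisper publicly, after adding unused bits of the pad. If $R=0$, Alice decrypts by (11) and acts as an attentive Alice. If $R=1$, she acts as an inattentive one. Altogether they use $O_\rho(m^2q)=O_\rho(\ell^2L)$ samples and bits.

**The ideal execution.** Consider the execution in which Alice is handed the correct $\mathbf k'$. It can be coupled to coincide with the real one except with probability $\kappa$.

Let $W$ be its plaintext record of the whisper protocol, which has at most $\ell$ bits. Let $\Lambda$ be a Bernoulli variable with mean $f(X,Y)$, drawn with a fresh coin.

The record $W$ is a function of $(X,Y,\Pi_0,R)$ and fresh coins. Given $\Pi_0$, it has exactly the law of the whisper model. It does not involve $\boldsymbol\lambda$ or $\mathbf H$. Let $\alpha^{\rm id},\beta^{\rm id}$ be the whisper-model estimates, viewed as functions of the agents' observations.

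The variable $D=(R,W,\Lambda)$ can be encoded in $\ell+2$ bits. By the choice of $m$, both uses of Lemma 11 below have error at most $\kappa$.

**Bob's estimate.** By the rectangle property, his real estimate $\beta$ is the conditional mean of $\Lambda$ given
$$(Y,\Pi_0,\mathbf b,\mathbf k,\mathbf H,W,\boldsymbol\lambda,e).$$
In the ideal execution, apply Lemma 11 with source $\mathbf a$, hash $\boldsymbol\lambda$ and side information $(Y,\Pi_0,\mathbf b,\mathbf k,\mathbf H)$. This is allowed by (P1). It shows that replacing $(\boldsymbol\lambda,e)$ by independent uniform bits changes the joint law by at most $\kappa$.

After the replacement, the conditional mean of $\Lambda$ is $\beta^{\rm id}$. This is because $(\mathbf b,\mathbf k,\mathbf H)$ is independent of $(X,D)$ given $(Y,\Pi_0)$, by the rectangle property of the setup. The real law is within $2\kappa$ of the modified one, so Lemma 12 gives
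$$\mathbb E|\beta-\beta^{\rm id}|\le4\kappa.$$

**Alice's estimate.** Her real estimate $\alpha$ is the conditional mean of $\Lambda$ given her signal, the whole transcript and her coins $(\mathbf a,R)$.

In the ideal execution, apply Lemma 11 with source $\mathbf b$, hash $\mathbf H$ and side information $(X,\Pi_0,\mathbf a,\mathbf k',\boldsymbol\lambda)$. This is allowed by (P2). It shows that replacing $\mathbf H\mathbf b$ in (11) by an independent uniform vector changes the joint law by at most $\kappa$.

After the replacement, on the event $R=1$, the encrypted whispers are uniform and independent of everything else. The variables $(\mathbf a,\boldsymbol\lambda,e,\mathbf H)$ are independent of $(Y,W,\Lambda)$ given $(X,\Pi_0,R)$. So on that event the conditional mean of $\Lambda$ is $\alpha^{\rm id}$. Lemma 12 gives
$$\mathbb E\big[|\alpha-\alpha^{\rm id}|\,\mathbf 1\{R=1\}\big]\le4\kappa.$$

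**Conclusion.** The proof of Theorem 1 and the coupling show that, with probability at least $1-8\theta-\kappa$, we have $R=1$ and $|\alpha^{\rm id}-\beta^{\rm id}|\le3\epsilon/4$.

By Markov's inequality, each of the two errors bounded above exceeds $\epsilon/8$ with probability at most $32\kappa/\epsilon\le\theta$. Hence $|\alpha-\beta|\le\epsilon$ with probability at least $1-11\theta$. ∎

### B.3 Proof of Theorem 2

Apply Lemma 9. We have $11\theta\le\delta$ and $\ell^2L=O(\delta^{-10}L^5\log^2(L/\delta))$. For $C_\rho$ large enough, $S$ bounds both the number of samples and the number of bits. ∎

## Appendix C: Auxiliary Lemmas

The first lemma converts the drift of a square root into a bound on movement.

**Lemma 10.** *If $A'\ge0$ has mean $A$, then $(\mathbb E|A'-A|)^2\le8A^{3/2}\big(\sqrt A-\mathbb E\sqrt{A'}\big)$.*

*Proof.* By the Cauchy–Schwarz inequality, the left side is at most
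$$\mathbb E(\sqrt{A'}-\sqrt A)^2\cdot\mathbb E(\sqrt{A'}+\sqrt A)^2.$$
The first factor equals $2\sqrt A\,(\sqrt A-\mathbb E\sqrt{A'})$. The second is at most $4A$. ∎

The next is the leftover hash lemma with bounded leakage (Dodis et al., 2008, Lemmas 2.2 and 2.4), stated for random linear maps.

**Lemma 11.** *Let $\mathbf s$ be uniform on $\mathbb F_2^m$ and independent of $E$. Let $D$ take at most $2^d$ values. Let $\mathbf H\in\mathbb F_2^{j\times m}$ be uniform and independent of $(\mathbf s,E,D)$, and let $\mathbf u\in\mathbb F_2^j$ be uniform and independent of all of these. Then*
$$d_{\rm TV}\big((\mathbf H,\mathbf H\mathbf s,E,D),\ (\mathbf H,\mathbf u,E,D)\big)\le2^{-(m-d-j)/2}.$$

The last shows that nearby joint laws give nearby posteriors.

**Lemma 12.** *Let $\Lambda,\Lambda'\in[0,1]$, and suppose $d_{\rm TV}((O,\Lambda),(O',\Lambda'))\le\zeta$. Let $h$ take values in $[0,1]$, and suppose $\mathbb E[\Lambda'\mid O']=h(O')$ whenever $O'$ lies in a set $\mathcal S$. Then*
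$$\mathbb E\big[\,|\mathbb E[\Lambda\mid O]-h(O)|\,\mathbf 1\{O\in\mathcal S\}\big]\le2\zeta.$$

*Proof.* Let $\chi(o)$ be the sign of $\mathbb E[\Lambda\mid O=o]-h(o)$ for $o\in\mathcal S$ in the support of $O$, and $0$ elsewhere. The left side equals $\mathbb E[(\Lambda-h(O))\chi(O)]$. The integrand lies in $[-1,1]$ and has mean zero under the law of $(O',\Lambda')$. ∎
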